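\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assump}{Assumption}
\newtheorem{probstatement}{Problem Statement}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite-Horizon Resource Guarantees for Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A charging facility must respect its parking and power limits throughout an operating period. Santoyo, Nilsson, and Coogan bounded the probability of exceeding these limits at a single instant. In this paper, we determine the probability of exceeding them at any time in an interval $[0,T]$. We work in their steady-state infinite-server model, with Poisson arrivals, bounded charging rates, durations in $[\theta_{\min},\theta_{\max}]$, and a limit above the mean load. Prices may couple rates and durations arbitrarily. We compare the facility with a reference facility whose durations are exponential with the same mean at each rate. For finitely many rates, the reference probability is given by a finite Markov chain. We prove that the two overload probabilities agree up to a relative error $O(K^2/I)$, where $K=\theta_{\max}/\theta_{\min}$ and $e^{-I}$ is the single-instant Bernstein bound. The estimate is uniform in the horizon, the arrival rate, and the prices, and the order $1/I$ is optimal. We also prove that the true probability never exceeds twice the reference probability, and that it is at most $2(1+IT/\theta_{\min})e^{-I}$.
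\end{abstract}

\section{Introduction}
An electric vehicle (EV) charging facility has a limited number of spots and a limited connection to the grid. Its prices determine how fast users charge and how long they stay, and therefore how likely it is that either limit is reached. Santoyo, Nilsson, and Coogan \cite{snc}, building on \cite{pc}, model this with an $M/G/\infty$ queue. Their main theorem gives Bernstein-type confidence bounds on the occupancy and on the total power at one fixed time. The sensitivity of the mean occupancy is studied in \cite{snc2}, and charging queues with explicit capacity constraints in \cite{avz}.

A breaker, however, responds to the largest load of the day. The law of the load at a fixed time is compound Poisson and easy to compute. The law of its maximum depends on the whole duration distribution, and the load is not a Markov process. The usual remedy is to bound the overload probability by the expected number of upcrossings of the limit. Upcrossings come in clusters, so this bound can be too large by an unbounded factor.

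More precise results are known in special cases. Maxima of single-class infinite-server queues appear in the analysis of data structures \cite{msv,kv}. When all durations are equal, the maximum is a scan statistic, for which there are accurate approximations and bounds \cite{naus,janson}, as well as tail approximations with random weights \cite{cz}. Blanchet and Lam \cite{bl} estimate rare losses in many-server queues by simulation. The closest earlier work is that of Huffer \cite{huffer}, who compares shot noise processes whose durations are convexly ordered. His theorem implies that, for a given mean, less variable durations make overload more likely. It gives the direction of the effect but not its size. That the effect should fade at high levels is suggested by the local nature of extremes \cite{pickands} and by the clumping heuristic \cite{aldous}.

The contributions of this paper are as follows, all under the boundedness assumption of Section~\ref{sec:model} and for a limit above the mean load. First, we show that the overload probability on $[0,T]$ equals that of a reference facility with exponential durations, up to a relative error $O(K^2/I)$ that is uniform over all horizons. Here $K$ is the ratio of the longest to the shortest duration, and $I$ is the Bernstein exponent of the limit. We show that the order $1/I$ is attained. Second, we prove that twice the reference probability is always an upper bound. Third, we deduce a closed-form guarantee which, at $T=0$, reduces to the occupancy bound of \cite{snc}. We are not aware of earlier uniform comparisons of this kind, even for a single class. We also correct the power bound of \cite{snc}, which can fail when rates and durations are positively correlated.

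Several ideas in the proofs are borrowed. Pairing arrivals with departures is analogous to the forward--backward decomposition of Lyons and Zheng \cite{lz}. Proposition~\ref{prop:var} was motivated by the entropy method of Donsker and Varadhan \cite{dv} and by the insensitivity of reversible queues \cite{kelly}. Equilibrium potentials are used as in the theory of Dirichlet forms \cite{fot}.

Section~\ref{sec:model} gives the model and the problem statement, and Section~\ref{sec:main} the main results. Section~\ref{sec:studies} studies their tightness and their use in pricing, and Section~\ref{sec:concl} concludes. The Appendix proves the supporting propositions.

\subsection{Notation}
We write $[x]_+=\max(0,x)$, and $e_\ell$ for the $\ell$th unit vector. For a function $f$ on $\mathbb{N}^L$, let $D_\ell f(n)=f(n+e_\ell)-f(n)$. A variable without a user index denotes a generic copy. The letter $C$ denotes absolute constants that may change from line to line.

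\section{EV Charging Facility Model Formulation}
\label{sec:model}
\subsection{Operating Models}
We recall the two models of \cite{snc}. User $j$ arrives at time $a_j$ with an energy demand $x_j\in[x_{\min},x_{\max}]$, where $x_{\min}>0$, an impatience factor $\alpha_j$, and a bounded desired stay $\xi_j$. These triples are independent and identically distributed (i.i.d.), and each user minimizes a cost that depends on the prices.

In the \emph{defined service level} (DSL) model, the user selects a rate $r_j$ from a finite menu with largest rate $R^{\max}$, charges for a time $x_j/r_j$, and stays for $\max\{\xi_j,x_j/r_j\}$. In the \emph{prescribed deadline} (PD) model, the user selects a deadline $u_j\le u_{\max}$ and charges at the rate $r_j=x_j/u_j\le R^{\max}$ until the deadline. The occupancy is denoted by $\eta(t)$ and the total power by $Q(t)$.

For either resource, user $j$ places a load $w_j$ on the facility for a duration $\theta_j$, as listed in Table~\ref{tab:res}. We use only the following property, which holds in both models.

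\begin{assump}[Loads and Durations]
\label{as:main}
The arrival times form a Poisson process on $\mathbb{R}$ with rate $\lambda>0$. The pairs $(w_j,\theta_j)$ are i.i.d.\ and independent of the arrival times, with $0<w_j\le b$ and $0<\theta_{\min}\le\theta_j\le\theta_{\max}<\infty$. The two coordinates of a pair may be dependent.
\end{assump}

The total load is the stationary process
\[
Y(t)=\sum_j w_j\one\{a_j\le t<a_j+\theta_j\},
\]
with mean $\mu=\lambda\E[w\theta]$ and variance $\sigma^2=\lambda\E[w^2\theta]$. For a limit $H>\mu$, define
\begin{equation}
\label{eq:I}
\Delta=H-\mu,\qquad I=\frac{\Delta^2}{2(\sigma^2+b\Delta/3)},\qquad K=\frac{\theta_{\max}}{\theta_{\min}}.
\end{equation}
For the occupancy, $e^{-I}$ is the bound $\delta(\mathcal{M})$ of \cite[Theorem 1]{snc}.

\begin{table}[h]
\centering
\caption{The Two Resources}
\label{tab:res}
\begin{tabular}{lccccccc}
Resource & $Y$ & $H$ & $w$ & $\theta$ & $b$ & $\mu$ & $\sigma^2$\\ \hline
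Occupancy & $\eta$ & $\mathcal{M}$ & $1$ & length of stay & $1$ & $\lambda\E[\theta]$ & $\lambda\E[\theta]$\\
Power & $Q$ & $\mathcal{R}$ & $r$ & $x/r$ & $R^{\max}$ & $\lambda\E[x]$ & $\lambda\E[xr]$\\ \hline
\end{tabular}
\end{table}

\subsection{Guarantees over a Horizon}
\begin{probstatement}
Under Assumption~\ref{as:main}, for any horizon $T\ge0$, estimate the overload probability
\[
p(T)=\P\Big(\max_{0\le t\le T}Y(t)\ge H\Big).
\]
\end{probstatement}
The problem posed in \cite{snc} is to bound $p(0)$ from above.

Let $m(w)=\E[\theta\mid w]$ and $m_{\min}=\operatorname{ess\,inf} m(w)\ge\theta_{\min}$. The \emph{reference facility} has the same arrivals and loads, but a user with load $w$ has an exponential duration with mean $m(w)$. Its stationary overload probability is denoted by $p^\circ(T)$. The two facilities have the same compound Poisson load at a fixed time, so $p^\circ(0)=p(0)$.

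\section{Main Results}
\label{sec:main}
We first state three propositions for facilities with finitely many load values. This case covers the occupancy in both models and the power in the DSL model. We then prove the main theorem for general loads.

\subsection{Facilities with Finitely Many Classes}
Suppose that $w$ takes the values $w^1,\dots,w^L$. Users of class $\ell$ arrive at rate $\lambda_\ell$ and have duration $\theta^\ell$ with mean $m_\ell$. Put $\nu_\ell=\lambda_\ell m_\ell$. Let $X(t)\in\mathbb{N}^L$ count the users of each class that are present, let $q(n)=\sum_\ell w^\ell n_\ell$, and let $S=\{n:q(n)<H\}$ be the finite set of safe states. In both facilities, $X(t)$ has the law $\pi$ of independent Poisson variables with means $\nu_\ell$. Inner products, norms, and means of functions on $\mathbb{N}^L$ refer to $\pi$.

Define
\[
N_\ell f(n)=n_\ell\big(f(n)-f(n-e_\ell)\big)-\nu_\ell D_\ell f(n),\qquad N=\sum_\ell N_\ell,\qquad A=\sum_\ell \frac{N_\ell}{m_\ell}.
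\]
The reference counts form a reversible Markov chain with generator $-A$. We use the following standard facts; see \cite{lp} for the general Poisson setting. One has $N_\ell=\nu_\ell D_\ell^*D_\ell$. Products of Charlier polynomials form an orthogonal basis, on which $N_\ell$ multiplies by the $\ell$th degree and $D_\ell$ lowers that degree by one. In particular, $A$ and $N$ commute, $N\ge1$ on centered functions, and
\begin{equation}
\label{eq:form}
\ip{f}{Ag}=\sum_\ell\lambda_\ell\ip{D_\ell f}{D_\ell g},\qquad \ip{f}{Ng}=\sum_\ell\nu_\ell\ip{D_\ell f}{D_\ell g}.
\end{equation}
For an integer $k$, put $\|f\|_k^2=\ip{f}{(1+N)^kf}$.

Let $\tau$ be the first time at which the reference chain is outside $S$, and let $v^\circ_t(n)=\P_n(\tau>t)$. This function vanishes off $S$ and satisfies $\partial_t v^\circ_t=-Av^\circ_t$ on $S$. It is nonincreasing in $n$, since additional users only raise the load. If $A_S$ and $\pi_S$ are the restrictions to $S$, then
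\begin{equation}
\label{eq:matrix}
p^\circ(T)=1-\pi_S^{\top}e^{-TA_S}\one .
\end{equation}

The actual facility becomes Markov when its state $Z(t)$ lists the class and remaining time of each user present. Given $X(t)$, the remaining times are independent. In class $\ell$ they are distributed as a variable $\hat\theta^\ell$ with density $\P(\theta^\ell>y)/m_\ell$. Let $v_t(z)$ be the probability of no overload on $[0,t]$ when $Z(0)=z$, and put
\[
d^\ell_t(z,y)=v_t(z)-v_t\big(z+(\ell,y)\big)\ge0 .
\]
This is the risk added by one more user of class $\ell$ with remaining time $y$, and it is nondecreasing in $y$. Below, $(X,Z)$ is a stationary state, and $\theta^\ell$ and $\hat\theta^\ell$ are independent of it.

The first proposition bounds the actual overload probability by the Dirichlet form of the reference chain.

\begin{prop}
\label{prop:var}
If $f:\mathbb{N}^L\to[0,1]$ is nondecreasing and equals $1$ off $S$, then
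\[
p(T)\le 2\ip{f}{(1+TA)f}-p(0).
\]
\end{prop}

The second gives an exact formula for the difference between the two facilities, together with an energy estimate.

\begin{prop}
\label{prop:id}
Let $h^\ell_s=-D_\ell v^\circ_s\ge0$. For $T\ge0$ and $0\le t_1\le t_2$,
\begin{gather}
p(T)-p^\circ(T)=\sum_\ell\lambda_\ell\int_0^T\E\Big[h^\ell_{T-t}(X)\big(d^\ell_t(Z,\theta^\ell)-d^\ell_t(Z,\hat\theta^\ell)\big)\Big]dt,\label{eq:duhamel}\\
\sum_\ell\lambda_\ell\int_{t_1}^{t_2}\E\big[d^\ell_t(Z,\theta^\ell)^2\big]dt\le \E[v_{t_1}(Z)^2]-\E[v_{t_2}(Z)^2].\label{eq:energy}
\end{gather}
\end{prop}

The third concerns only the reference chain. Its last part says that, when $I$ is large, $v_s^\circ$ has little weight on nonconstant polynomials of low degree. For $T>0$, let $f_T(n)=\E_n[e^{-\tau/T}]$ and $c(T)=\ip{f_T}{(1+TA)f_T}$.

\begin{prop}
\label{prop:ref}
Choose the time unit so that $\theta_{\max}=1$, and put $c=c(1)$.
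\begin{enumerate}
\item The function $f_T$ is nondecreasing and equals $1$ off $S$, and $0<c(T)\le p^\circ(T)$.
\item For all $T\ge0$, $\min(cT,1)\le 3p^\circ(T)$.
\item If $H>\mu$, then $\|v^\circ_s-\E v^\circ_s\|_{-2}^2\le CKc\,I^{-3}$ for all $s\ge0$.
\end{enumerate}
\end{prop}

The three propositions are proved in the Appendix.

\subsection{High-Confidence Bounds over a Horizon}
We now state the main theorem. By Table~\ref{tab:res}, it applies to both resources in both operating models.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{as:main}, let $H>\mu$, and let $I$ and $K$ be as in \eqref{eq:I}. The following statements hold for every $T\ge0$.
\begin{enumerate}
\item With confidence at least $1-2p^\circ(T)+p(0)$, the load stays below $H$ throughout $[0,T]$, that is,
\[
p(T)\le 2p^\circ(T)-p(0).
\]
\item In closed form,
\[
p(T)\le 2\Big(1+\frac{IT}{m_{\min}}\Big)e^{-I}-p(0).
\]
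\item There is an absolute constant $C$ such that
\[
\left|\frac{p(T)}{p^\circ(T)}-1\right|\le\frac{CK^2}{I}.
\]
\end{enumerate}
\end{thm}

At $T=0$, Statement 1 is an equality, and Statement 2 rearranges to $p(0)\le e^{-I}$. Statement 3 is informative when $I$ is large compared with $K^2$. We have not optimized its constant, so Statements 1 and 2 are the ones to use for numerical guarantees.

\begin{proof}
We first reduce to finitely many classes. Round each load $w$ up to the nearest multiple $w^{(k)}$ of $2^{-k}b$. Only finitely many users are present during $[0,T]$, so the rounded maximum decreases to the true maximum as $k\to\infty$. Hence the rounded values of $p(T)$, $\mu$, $\sigma^2$, and $I$ converge to the true ones. Rounding does not decrease $m_{\min}$.

In the rounded reference facility, the mean durations are $\E[\theta\mid w^{(k)}]$. They lie in $[\theta_{\min},\theta_{\max}]$ and converge almost surely to $m(w)$ by martingale convergence. Keep the unrounded load as a mark. By dominated convergence, the intensity of the reference users present during $[0,T]$ then converges in total variation. Together with the monotone convergence of the maximum, this shows that the rounded value of $p^\circ(T)$ also converges. We may therefore assume finitely many classes. We also choose the time unit so that $\theta_{\max}=1$. Then $\theta_{\min}=1/K$ and $N\le A\le KN$.

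\medskip\noindent\textbf{Statement 1.} The case $T=0$ is trivial. For $T>0$, apply Proposition~\ref{prop:var} to $f_T$ and use part 1 of Proposition~\ref{prop:ref}.

\medskip\noindent\textbf{Statement 2.} Let $s=\Delta/(\sigma^2+b\Delta/3)$, so that $s\Delta=2I$ and $sb<3$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,
\[
\Lambda:=\sum_\ell\nu_\ell\big(e^{sw^\ell}-1-sw^\ell\big)\le\frac{\sigma^2s^2}{2(1-sb/3)}=I .
\]
Take $f=\min\{1,e^{s(q-H)/2}\}$. Then $\|f\|^2\le e^{-s\Delta+\Lambda}\le e^{-I}$ and $0\le D_\ell f\le(e^{sw^\ell/2}-1)f$. The inequality $(e^{y/2}-1)^2\le e^y-1-y$ and \eqref{eq:form} give $\ip{f}{Af}\le\|f\|^2\Lambda/m_{\min}$. Now apply Proposition~\ref{prop:var}.

\medskip\noindent\textbf{Statement 3.} The idea is that the two risks in \eqref{eq:duhamel} differ only through events at later times, by which $h_s^\ell(X)$ has largely been forgotten.

\emph{Step 1: Extending a stay.} Put $\bar d^\ell_t(z)=d^\ell_t(z,1/K)$ for $t\ge0$, and $\bar d^\ell_t=0$ for $t<0$. For $0<y<y'\le y+1/K$,
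\begin{equation}
\label{eq:extend}
0\le d^\ell_t(z,y')-d^\ell_t(z,y)\le\E\big[\bar d^\ell_{t-y}(Z(y))\mid Z(0)=z\big].
\end{equation}
Indeed, the difference is the probability that $[0,t]$ is safe when the extra user leaves at $y$, but not when that user leaves at $y'$. On this event $y\le t$. Moreover, $[y,t]$ is safe without the extra user, and is not safe with an extra user present on $[y,y+1/K)$.

We compare both risks in \eqref{eq:duhamel} with $\bar d^\ell_t(z)$. A remaining time in $[1/K,1]$ is reached from $1/K$ by extensions starting at points $j/K$ with $1\le j<K$. A remaining time $y<1/K$ needs one extension starting at $y$. This second case occurs only for $\hat\theta^\ell$, whose density is at most $K$. Let
\[
\beta(dy)=K\one\{0<y<1/K\}\,dy+\sum_{1\le j<K}\delta_{j/K}(dy),
\]
a measure on $(0,1)$. Then \eqref{eq:extend} gives
\[
\big|\E\, d^\ell_t(z,\theta^\ell)-\E\, d^\ell_t(z,\hat\theta^\ell)\big|\le\int\E\big[\bar d^\ell_{t-y}(Z(y))\mid Z(0)=z\big]\beta(dy).
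\]
Insert this in \eqref{eq:duhamel}, use $h_s^\ell\ge0$, and shift $t$ by $y$. With $h^\ell_s=0$ for $s<0$, we obtain
\begin{equation}
\label{eq:err}
|p(T)-p^\circ(T)|\le\int\beta(dy)\sum_\ell\lambda_\ell\int_0^T\E\big[h^\ell_{T-t-y}(X(0))\,\bar d^\ell_t(Z(y))\big]dt .
\end{equation}

\emph{Step 2: Loss of memory.} Fix $y\in(0,1)$ and condition on all users who leave after time $y$. These users determine $Z(y)$. They also determine a thinning of $X(0)$ in which class $\ell$ is retained with probability
\[
\rho_\ell=\E[\theta^\ell-y]_+/m_\ell\le1-y\le e^{-y}.
\]
The rest of $X(0)$ is an independent Poisson vector. Two conditionally independent copies of $X(0)$ are thus related by $\rho_\ell$-thinning and independent replenishment. By Mehler's formula \cite{lp}, the transition operator of this operation is $\prod_\ell\rho_\ell^{N_\ell}$. Hence, for bounded $h$,
\[
\E\Big[\E[h(X(0))\mid Z(y)]^2\Big]\le\Big\langle h,\prod_\ell\rho_\ell^{N_\ell}h\Big\rangle\le\ip{h}{e^{-yN}h}.
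\]
Define $G_s(y)=\sum_\ell\lambda_\ell\ip{h^\ell_s}{e^{-yN}h^\ell_s}$. We bound this quantity in two ways. First, $G_s(y)\le\ip{v^\circ_s}{Av^\circ_s}=-\frac12\partial_s\|v^\circ_s\|^2$, so
\[
\int_0^TG_s(y)\,ds\le\tfrac12\big(1-(1-p^\circ(T))^2\big)\le p^\circ(T).
\]
Second, $D_\ell$ lowers the degree by one, so $G_s(y)=\ip{v^\circ_s}{Ae^{-y(N-1)}v^\circ_s}$ for $s\ge0$. We have $A\le KN$ and $k(1+k)^2e^{-y(k-1)}\le Cy^{-3}$ for $k\ge1$. Part 3 of Proposition~\ref{prop:ref} then gives $G_s(y)\le CK^2c\,(Iy)^{-3}$.

Combine these bounds with part 2 of Proposition~\ref{prop:ref}. For every interval $J\subset[0,T]$ of length at most $1/c$,
\begin{equation}
\label{eq:G}
\int_JG_s(y)\,ds\le Cp^\circ(T)\min\Big\{1,\Big(\frac{K}{Iy}\Big)^3\Big\}.
\end{equation}

\emph{Step 3: Summation.} Split the time integral in \eqref{eq:err} into the blocks $J_i=[i/c,(i+1)/c]\cap[0,T]$, $i\ge0$, and put
\[
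E_i=\sum_\ell\lambda_\ell\int_{J_i}\E\big[\bar d^\ell_t(Z)^2\big]dt .
\]
Since $\theta^\ell\ge1/K$, inequality \eqref{eq:energy} yields
\[
E_0\le1-(1-p(T))^2\le2p(T),\qquad E_i\le1-p(i/c).
\]
On each block, condition on $Z(y)$ and apply the Cauchy--Schwarz inequality and \eqref{eq:G}. The integral of a nonnegative nonincreasing function against $\beta$ is at most $2K$ times its Lebesgue integral on $(0,\infty)$. Also, $\int_0^\infty\min\{1,(K/(Iy))^{3/2}\}\,dy=3K/I$. Therefore
\begin{equation}
\label{eq:sum}
|p(T)-p^\circ(T)|\le\frac{CK^2}{I}\sqrt{p^\circ(T)}\,\sum_{i\ge0}\sqrt{E_i}.
\end{equation}

If $T\le1/c$, only $E_0$ contributes. Statement 1 gives $E_0\le4p^\circ(T)$, and the claim follows.

Now let $T>1/c$. Then $p^\circ(T)\ge p^\circ(1/c)\ge1/3$. Statement 1 implies $|p(T)/p^\circ(T)-1|\le1$, so we may assume that $I/K^2$ exceeds a large absolute constant. The case already proved then gives $p(1/c)\ge1/4$. Since $1/c\ge1=\theta_{\max}$, the loads on the intervals $[2i/c,(2i+1)/c]$ depend on disjoint sets of arrivals and are independent. Hence $E_i\le1-p(i/c)\le(3/4)^{i/2}$. The sum in \eqref{eq:sum} is therefore at most $C\le C\sqrt{3p^\circ(T)}$, which completes the proof.
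\end{proof}

\begin{remark}
Fix the distribution of the stay, let $\mathcal{M}=\lceil\mu+z\sqrt\mu\rceil$ with $z>0$ fixed, and let $\lambda\to\infty$. The expected number of upcrossings of $\mathcal{M}$ in a fixed horizon $T>0$ is $\lambda T\,\P(\eta=\mathcal{M}-1)$. It grows like $\sqrt\lambda$, so the upcrossing bound becomes vacuous. In contrast, $2(1+IT/m_{\min})e^{-I}$ tends to $2(1+z^2T/(2\E[\theta]))e^{-z^2/2}$.
\end{remark}

\section{Analytical Studies}
\label{sec:studies}
\subsection{Tightness of the Bounds}
We show that the order $1/I$ in Statement 3 is attained. Consider the PD model with the price $x(D|u-1|+B)$ and the impatience cost $\alpha(u-\xi)$, where $\xi\le1$ and $Dx_{\min}>\alpha$ for all users. Every user chooses $u=1$. For the occupancy, $w=\theta=K=1$ and $\mu=\lambda$.

\begin{prop}
\label{prop:sharp}
In this facility, let $\lambda=k/2$ and $\mathcal{M}=T=k$, where $k$ is an integer. Then $I=3k/16$ and, as $k\to\infty$,
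\[
\frac{p(T)}{p^\circ(T)}\ge1+\frac{3/16-o(1)}{I}.
\]
\end{prop}

The proof is in Appendix~\ref{app:sharp}. The example also shows that $p^\circ(T)$ alone is not a valid upper bound.

\subsection{Resource Aware Pricing}
By Theorem~\ref{thm:main}, prices affect the overload risk, up to the relative error in Statement 3, only through the law of the load $w$ and the mean durations $m(w)$. For the power in the DSL model, an operator needs the share of users choosing each rate and their mean demand. The risk is then computed from \eqref{eq:matrix}. For the occupancy in either model, only the mean stay is needed, and $A_S$ is tridiagonal. For the power in the PD model, rounding the rates upward gives a finite chain, to which Statement 1 can be applied to obtain a valid bound. A joint guarantee for both resources follows by adding the two bounds.

The mean power $\lambda\E[x]$ does not depend on the prices. The power bound $\gamma(\mathcal{R})$ in Statement 2 of \cite[Theorem 1]{snc}, in the arXiv version of September 2020, is instead centered at $\lambda\E[\theta]\E[r]$. Its proof treats the users present as having the rate distribution of arriving users, whereas they are sampled in proportion to their durations.

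This can invalidate the bound. In the PD case study of \cite{snc}, $u=4-\alpha/(4x)$, where $x$ and $\alpha$ are independent and uniform on $[10,100]$ and $[0,10]$. Then $\E[u]=4-(\ln10)/72<3.969$. Also $r\le x/4+\alpha/60$, so $\E[r]<13.834$. Hence
\[
\E[u]\E[r]<54.91<55=\E[x].
\]
Take $\mathcal{R}=54.95\lambda$ and let $\lambda\to\infty$. Since $\eta/\lambda\to\E[u]$ in probability, the expression for $\gamma(\mathcal{R})$ in \cite{snc} tends to $0$. However, $Q/\lambda\to55$ in probability, so $\P(Q\ge\mathcal{R})\to1$. Statement 2 of Theorem~\ref{thm:main} at $T=0$, with the parameters in Table~\ref{tab:res}, is a valid replacement.

\section{Conclusion}
\label{sec:concl}
We extended the resource guarantees of \cite{snc} from one instant to an arbitrary horizon. For bounded loads, durations bounded above and away from zero, and a limit above the mean, the overload probability is at most twice that of the exponential reference facility. The two agree up to a relative error $O(K^2/I)$, uniformly in the horizon, and the order in $I$ is optimal. We do not know whether the factor $2$ or the power of $K$ is best possible.

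\appendix
\section{Proofs and Additional Lemmas}
\subsection{A Balance Identity}
We use Mecke's formula \cite{lp}: for a Poisson process $\Pi$ with intensity $\kappa$,
\[
\E\sum_{x\in\Pi}F(x,\Pi-\delta_x)=\int\E F(x,\Pi)\,\kappa(dx).
\]

\begin{lem}
\label{lem:balance}
Let $g_s(n)$ be bounded with a bounded continuous derivative in $s$, and let $\Phi\in C^1[0,1]$. Write
\begin{gather*}
g=g_s(X),\qquad g^\ell=g_s(X+e_\ell),\qquad \one^\ell=\one_S(X+e_\ell),\\
v=v_{T-s}(Z),\qquad v^\ell=v_{T-s}\big(Z+(\ell,\theta^\ell)\big).
\end{gather*}
Then $s\mapsto\E[g\Phi(v)]$ is absolutely continuous on $[0,T]$, with derivative
\begin{equation}
\label{eq:balance}
\E[(\partial_sg)\Phi(v)]+\sum_\ell\lambda_\ell\,\E\Big[g\Phi'(v)(v-v^\ell)+g^\ell\big(\Phi(v^\ell)-\Phi(\one^\ell v)\big)\Big].
\end{equation}
\end{lem}

\begin{proof}
Let $z^{(y)}$ be the state $z$ after $y$ time units without arrivals. The load cannot increase without an arrival. Conditioning on the first arrival therefore gives $v_t(z)=\one\{z\text{ is safe}\}\,\tilde v_t(z)$, where
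\[
\tilde v_t(z)=e^{-\lambda t}+\sum_\ell\lambda_\ell\int_0^te^{-\lambda y}\,\E\,v_{t-y}\big(z^{(y)}+(\ell,\theta^\ell)\big)\,dy .
\]
Between arrivals, $s\mapsto\tilde v_{T-s}(Z(s))$ is thus absolutely continuous, including across departures. Between consecutive arrivals or departures, $V_s=v_{T-s}(Z(s))$ has derivative $\sum_\ell\lambda_\ell\E[v-v^\ell\mid Z]$, evaluated at $Z=Z(s)$. In an unsafe state, both $V_s$ and this expression vanish.

Consider the jumps of $g_s(X(s))\Phi(V_s)$. At an arrival of class $\ell$, the jump is $g^\ell\Phi(v^\ell)-g\Phi(v)$, evaluated at the state of the other users. At a departure of class $\ell$, it is $g\Phi(v)-g^\ell\Phi(\one^\ell v)$, again evaluated at the state of the other users. Here we use the continuity of $\tilde v$ and the fact that $n+e_\ell\in S$ implies $n\in S$.

By Mecke's formula and translation invariance, each kind of event occurs at rate $\lambda_\ell$, and the other users form a stationary state independent of the tagged duration. Adding the expected jumps to the expected continuous increment gives \eqref{eq:balance}.
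\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}
Let $\varphi(y)=y\log y-y+1$, with $\varphi(0)=1$. Apply Lemma~\ref{lem:balance} with $g=(1-f)^2$ and $\Phi(y)=\log(y+\epsilon)$, where $\epsilon>0$. Since $g$ vanishes off $S$, we have $g^\ell\Phi(\one^\ell v)=g^\ell\Phi(v)$. With $y=(v^\ell+\epsilon)/(v+\epsilon)$, the bracket in \eqref{eq:balance} equals
\[
g(1-y)+g^\ell\log y\le g\,\varphi(g^\ell/g).
\]
The inequality follows by maximizing over $y>0$. If $g=0$, then $g^\ell=0$, and both sides are read as zero.

Integrate over $[0,T]$ and use $g\log(v_0+\epsilon)\ge0$. This gives
\[
-\E[g\log(v_T(Z)+\epsilon)]\le T\sum_\ell\lambda_\ell\E[g\,\varphi(g^\ell/g)].
\]
For $y>0$ we have $-g\log y\ge1-\varphi(g)-y$. Take $y=v_T(Z)+\epsilon$ and let $\epsilon\to0$ to obtain
\begin{equation}
\label{eq:entropy}
p(T)\le\E[\varphi(g)]+T\sum_\ell\lambda_\ell\E[g\,\varphi(g^\ell/g)].
\end{equation}

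Next, $\varphi(y^2)\le2(1-y)^2$ on $[0,1]$. Indeed, $y^{-2}(2(1-y)^2-\varphi(y^2))$ vanishes at $1$ and has derivative $-2(1-y)^2/y^3$. Since $g^\ell\le g$, it follows that $g\,\varphi(g^\ell/g)\le2(D_\ell f)^2$. Also, $\varphi(g)\le2f^2$ on $S$, and $\varphi(g)=2f^2-1$ off $S$. Substituting in \eqref{eq:entropy} and using \eqref{eq:form} proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:id}}
Apply Lemma~\ref{lem:balance} with $g_s=v^\circ_s$ and $\Phi(y)=y$. The expectation $\E[g\Phi(v)]$ equals $1-p(T)$ at $s=0$ and $1-p^\circ(T)$ at $s=T$. The bracket in \eqref{eq:balance} is
\[
(g-g^\ell)(v-v^\ell)=h^\ell_s(X)\,d^\ell_{T-s}(Z,\theta^\ell).
\]
Let $\bar v(n)=\E[v\mid X=n]$, which vanishes off $S$. The conditional law of the remaining times gives $-D_\ell\bar v(X)=\E[d^\ell_{T-s}(Z,\hat\theta^\ell)\mid X]$. By \eqref{eq:form},
\[
\E[(\partial_sg)v]=-\ip{Av^\circ_s}{\bar v}=-\sum_\ell\lambda_\ell\E\big[h^\ell_s(X)\,d^\ell_{T-s}(Z,\hat\theta^\ell)\big].
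\]
Integration proves \eqref{eq:duhamel}.

For \eqref{eq:energy}, take $T=t_2$, $g=1$, and $\Phi(y)=y^2$. The bracket is
\[
2v(v-v^\ell)+(v^\ell)^2-\one^\ell v^2\ge(v-v^\ell)^2 .
\]
Integrate over $s\in[0,t_2-t_1]$. \qed

\subsection{Functions Supported on Overloaded States}
\begin{lem}
\label{lem:high}
If $H>\mu$ and $\psi\in L^2(\pi)$ vanishes on $S$, then $\|\psi\|_{-4}\le CI^{-3/2}\|\psi\|_{-1}$.
\end{lem}

\begin{proof}
Since $\|\psi\|_{-4}\le\|\psi\|_{-1}$, we may assume $I\ge15$. By \eqref{eq:I},
\[
\sigma^2\le\frac{\Delta^2}{2I},\qquad b\le\frac{3\Delta}{2I}\le\frac{\Delta}{10}.
\]
Let $B_j=\{q\ge H-j\Delta/5\}$ for $0\le j\le4$. All test functions $\phi$ below have polynomial growth.

Suppose first that $\phi$ vanishes off $B_4$, and put $\mathcal{E}=\ip{\phi}{N\phi}$. On $B_4$ we have $q-\mu\ge\Delta/5$. The Poisson identity $\E[(X_\ell-\nu_\ell)F(X)]=\nu_\ell\E[D_\ell F(X)]$ gives
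\[
\frac\Delta5\|\phi\|^2\le\E[(q-\mu)\phi^2]=\sum_\ell\nu_\ell w^\ell\,\E\big[2\phi D_\ell\phi+(D_\ell\phi)^2\big]\le2\sigma\|\phi\|\sqrt{\mathcal{E}}+b\,\mathcal{E}.
\]
Since $2\sigma\|\phi\|\sqrt{\mathcal{E}}\le\Delta\|\phi\|^2/10+10\sigma^2\mathcal{E}/\Delta$, we obtain
\begin{equation}
\label{eq:fk}
\|\phi\|^2\le\Big(\frac{100\sigma^2}{\Delta^2}+\frac{10b}{\Delta}\Big)\mathcal{E}\le\frac{65}{I}\|\phi\|_1^2 .
\end{equation}

For $0\le j\le3$, let $\chi_j$ be the function of $q$ that equals $1$ on $B_j$, equals $0$ for $q\le H-j\Delta/5-\Delta/10$, and is linear in between. Both $\chi_j(n)$ and $\chi_j(n+e_\ell)$ vanish for $n\notin B_{j+1}$. Moreover, $\sum_\ell\nu_\ell(D_\ell\chi_j)^2\le100\sigma^2/\Delta^2\le4$.

Put $\nu_0=1$ and let $D_0$ be the identity. For any $\phi$, the product rule $D_\ell(\chi_j\phi)=\chi_j(\cdot+e_\ell)D_\ell\phi+\phi D_\ell\chi_j$, $\ell\ge1$, gives
\begin{equation}
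\label{eq:cut}
\|\chi_j\phi\|_1^2\le9\sum_{\ell=0}^L\nu_\ell\|\one_{B_{j+1}}D_\ell\phi\|^2 .
\end{equation}
Applying \eqref{eq:fk} to $\chi_j\phi$ yields
\begin{equation}
\label{eq:hardy}
\|\one_{B_j}\phi\|^2\le\frac{585}{I}\sum_{\ell=0}^L\nu_\ell\|\one_{B_{j+1}}D_\ell\phi\|^2 .
\end{equation}

Use \eqref{eq:cut} with $j=0$, and then apply \eqref{eq:hardy} to each term with $j=1,2,3$ in turn. This gives
\[
\|\chi_0\phi\|_1^2\le CI^{-3}\sum_{\ell_1,\dots,\ell_4=0}^L\nu_{\ell_1}\cdots\nu_{\ell_4}\|D_{\ell_1}\cdots D_{\ell_4}\phi\|^2\le CI^{-3}\|\phi\|_4^2 .
\]
The last step uses, for $k=0,1,2,3$,
\[
\sum_{\ell=0}^L\nu_\ell\|D_\ell\phi\|_k^2=\ip{\phi}{((1+N)^k+N^{k+1})\phi}\le\|\phi\|_{k+1}^2 .
\]
Since $\chi_0=1$ off $S$, every polynomial $\phi$ satisfies
\[
|\ip{\psi}{\phi}|=|\ip{\psi}{\chi_0\phi}|\le CI^{-3/2}\|\psi\|_{-1}\|\phi\|_4 .
\]
The lemma follows by duality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ref}}
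\textbf{Part 1.} Additional users can only decrease $\tau$, so $f_T$ is nondecreasing. It equals $1$ off $S$, and the first-step equations say that $\psi_T=(1+TA)f_T$ vanishes on $S$. For every $f$ that equals $1$ off $S$,
\[
\ip{f}{(1+TA)f_T}=\ip{1}{\psi_T}=\E f_T .
\]
Hence $c(T)=\E f_T\in(0,1)$. By the Cauchy--Schwarz inequality, $c(T)$ is also the minimum of $\ip{f}{(1+TA)f}$ over such $f$.

The matrix $A_S$ is self-adjoint and nonnegative with respect to $\pi$. By \eqref{eq:matrix}, $1-p^\circ$ is therefore a nonnegative combination of decaying exponentials, and $p^\circ$ is concave. Jensen's inequality gives
\[
c(T)=\int_0^\infty e^{-y}p^\circ(Ty)\,dy\le p^\circ(T).
\]

\textbf{Part 2.} Let $T>0$. The function $f=(f_T-c(T))/(1-c(T))$ is centered and equals $1$ off $S$. Since $A\ge N\ge1$ on centered functions, the minimum property gives $c\le2\ip{f}{Af}$. Moreover,
\[
T\ip{f_T}{Af_T}=c(T)-\|f_T\|^2\le c(T)(1-c(T)).
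\]
Thus $cT\le2c(T)/(1-c(T))$, and so
\[
p^\circ(T)\ge c(T)\ge\frac{cT}{2+cT}\ge\frac13\min(cT,1).
\]

\textbf{Part 3.} We have $f_1=(1+A)^{-1}\psi_1$ and $1+N\le1+A\le K(1+N)$, and these operators commute. By Lemma~\ref{lem:high},
\[
\|f_1\|_{-2}^2\le\|\psi_1\|_{-4}^2\le CI^{-3}\|\psi_1\|_{-1}^2\le CKI^{-3}\ip{\psi_1}{(1+A)^{-1}\psi_1}=CKc\,I^{-3}.
\]
The operator $(1+N)^{-1}$ is a Markov resolvent and so preserves positivity. Since $\|\phi\|_{-2}=\|(1+N)^{-1}\phi\|$, every $\phi$ with $0\le\phi\le e f_1$ satisfies
\begin{equation}
\label{eq:dom}
\|\phi-\E\phi\|_{-2}\le\|\phi\|_{-2}\le e\|f_1\|_{-2}.
\end{equation}

For $s\le1$, Markov's inequality gives $0\le1-v^\circ_s\le ef_1$, so \eqref{eq:dom} applies. For $s>1$, write $v^\circ_s=e^{-A}v^\circ_{s-1}-\phi$. Here $\phi$ is the probability of an overload in $[0,1]$ and none in $[1,s]$, so $0\le\phi\le ef_1$. On centered functions, $e^{-A}$ contracts $\|\cdot\|_{-2}$ by the factor $e^{-1}$. Therefore
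\[
\|v^\circ_s-\E v^\circ_s\|_{-2}\le e^{-1}\|v^\circ_{s-1}-\E v^\circ_{s-1}\|_{-2}+e\|f_1\|_{-2}.
\]
By induction, the left side is at most $e\|f_1\|_{-2}/(1-e^{-1})$ for all $s$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
Put $\omega=\lambda T\pi(k-1)$, where $\pi$ is the Poisson law with mean $k/2$.

\textbf{Lower bound on $p(T)$.} A first overload after time $0$ is caused by an arrival that finds $k-1$ users. By Mecke's formula,
\[
p(T)-p(0)=\lambda\int_0^T\P\big(\eta(t)=k-1,\ \text{no overload on }[0,t]\big)\,dt .
\]
Condition on $\eta(t)=k-1$. The interval $(t-1,t]$ then contains $k-1$ arrivals and an independent Poisson number $J$ of departures, with mean $k/2$. All of these times are independent and uniform. There is no overload on $[t-1,t]$ exactly when, read backward from $t$, the departures never outnumber the arrivals. By the ballot theorem \cite[Chapter III]{feller}, this has probability $\E[1-J/k]_+\ge1/2$.

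An overload on $[0,t-1]$ is independent of $\eta(t)$ and has probability at most $p(T)$. Hence $p(T)\ge\omega(1/2-p(T))$. By Statement 2 of Theorem~\ref{thm:main}, $p(T)$ is exponentially small in $k$. Thus
\[
p(T)\ge\omega\big(1/2-o(1/k)\big).
\]

\textbf{Upper bound on $p^\circ(T)$.} Let $\rho=\lambda/(k-1)<1$ and $f(n)=\min(1,\rho^{k-n})$. For $n\le k-1$,
\[
-Af(n)=(1-\rho)(k-1-n)f(n)\ge0 .
\]
Dynkin's formula, stationarity, and \eqref{eq:form} give
\[
p^\circ(T)\le\E f(X(\tau\wedge T))\le\E f-T\ip{\one_S}{Af}=\E f+\omega(1-\rho).
\]
By Stirling's formula,
\[
\E f\le\rho^ke^{k-1-\lambda}=O(\sqrt k)\,\pi(k-1)=O(k^{-3/2})\,\omega .
\]
Since $1-\rho=\frac12-\frac1{2(k-1)}$, the two bounds give $p(T)/p^\circ(T)\ge1+(1-o(1))/k$. Finally, \eqref{eq:I} with $\Delta=\sigma^2=k/2$ and $b=1$ gives $I=3k/16$. \qed

\end{document}
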